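# A Short Proof that PolicyWalk Mixes Rapidly

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Inverse Reinforcement Learning estimates an expert's reward function by sampling from a posterior distribution. Its main guarantee, due to Ramachandran and Amir, is that the sampler PolicyWalk converges in $O(N^2\log 1/\epsilon)$ steps on an $N$-state problem with a uniform prior and rewards of size $O(1/N)$. Their proof rests on the Applegate–Kannan theorem on nearly log-concave functions. We give a proof from first principles that uses one cosine identity and one comparison of sums of squares. It also yields a better bound. Two examples show why restrictions on the step size and on the amount of evidence, left implicit in the original statement, are needed.

## 1 Introduction

In Inverse Reinforcement Learning (IRL) we are **given** the dynamics of an environment and a record of an expert's actions, and must **find** the rewards that explain those actions [Ng and Russell, 2000]. The Bayesian approach of [Ramachandran and Amir, 2007] answers with a posterior distribution over rewards. It estimates the posterior mean using a Markov chain called PolicyWalk, so its efficiency depends on how fast that chain mixes.

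Theorem 4 of their paper bounds the mixing time by $O(N^2\log 1/\epsilon)$. The proof checks that the log-posterior is Lipschitz and nearly concave. It then invokes [Applegate and Kannan, 1991], where the real work is done by an isoperimetric inequality and the theory of conductance.

In this paper we prove the theorem directly. Under its hypotheses the posterior is within a constant factor of uniform. One step of PolicyWalk therefore shrinks a squared error at nearly the rate of the plain random walk on the grid, and that rate can be computed by hand. Comparisons of this kind go back to [Holley and Stroock, 1987], and the form we use appears in [Raginsky, 2016].

The argument has several advantages. It quotes no theorem about Markov chains and needs no concavity, Lipschitz estimate or geometry. It applies to the sampler as written, with no idle steps added. Finally, it improves the bound to $O(N^2+N\log 1/\epsilon)$ from any starting point, and to $O(N\log 1/\epsilon)$ from a uniformly random one.

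Section 2 fixes the setting and section 3 contains the proof. Section 4, on which the proof does not depend, examines the hypotheses. Related work and conclusions follow in sections 5 and 6.

## 2 Preliminaries

### 2.1 The Posterior

Let $(S,A,T,\gamma)$ be a Markov Decision Process (MDP) with $N$ states and discount factor $\gamma\in[0,1)$. A reward function is a vector $\boldsymbol R$ in the cube $C=[-R_{max},R_{max}]^N$, and $Q^*(s,a,\boldsymbol R)$ is its optimal Q-function. Given observations $(s_1,a_1),\dots,(s_k,a_k)$, a confidence parameter $\alpha\ge0$ and the uniform prior on $C$, the posterior density is proportional to

$$F(\boldsymbol R)=\exp\Big(\alpha\sum_{i=1}^k Q^*(s_i,a_i,\boldsymbol R)\Big).$$

Since $Q^*$ is an expected discounted sum of rewards, $|Q^*|\le R_{max}/(1-\gamma)$. Hence

$$\frac{\max_C F}{\min_C F}\le B:=\exp\Big(\frac{2\alpha kR_{max}}{1-\gamma}\Big). \tag{1}$$

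The proof uses nothing else about the MDP.

As in the original theorem, $\alpha$ and $\gamma$ are constants. The original proof also takes $k\le N$, when it bounds $\log F$ by $\alpha NR_{max}/(1-\gamma)$. We allow $k=O(N)$.

### 2.2 The Sampler

PolicyWalk with step size $\delta$ moves on the grid $\Omega=C\cap\delta\mathbb Z^N$, which has $m=2\lfloor R_{max}/\delta\rfloor+1$ points per side. We identify $\Omega$ with $\{1,\dots,m\}^N$ and ignore the trivial case $m=1$.

From $x$, the sampler proposes one of the $2N$ lattice neighbours $y$ uniformly at random. If $y$ is outside the cube it has prior probability zero and is rejected. Otherwise it is accepted with probability $\min\{1,F(y)/F(x)\}$. The sampler also maintains an optimal policy, but this serves only to evaluate $F$. We use the following notation:

- $w=F/\min_\Omega F$, so that $1\le w\le B$.
- $W=\sum_{x\in\Omega} w(x)\le Bm^N$, and $\mu=w/W$ is the posterior on the grid.
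- $P$ is the transition matrix of PolicyWalk, and $p_t$ is its distribution after $t$ steps.
- $K$ is the transition matrix of the *plain walk*, which accepts every proposal inside the cube. It is symmetric.

The sampling error is the total variation distance $\|p_t-\mu\|_{TV}=\frac12\sum_x|p_t(x)-\mu(x)|$.

For $x\ne y$ we have $w(x)P(x,y)=K(x,y)\min\{w(x),w(y)\}$. Also $P(x,x)\ge K(x,x)$. So for all $x$ and $y$, equal or not,

$$w(x)P(x,y)=w(y)P(y,x)\ \ge\ K(x,y). \tag{2}$$

For $g:\Omega\to\mathbb R$ we write $Pg(x)=\sum_yP(x,y)g(y)$, and

$$\|g\|^2=\sum_x g(x)^2,\qquad \|g\|_w^2=\sum_x w(x)g(x)^2 .$$

## 3 Rapid Convergence

Put $\eta=2/(Nm^2)$. We begin with the classical computation for the plain walk.

**Lemma 1.** *If $\sum_x g(x)=0$, then $\|Kg\|\le(1-\eta)\|g\|$.*

*Proof.* For $0\le j<m$ let $\phi_j(u)=\cos\big(\pi j(u-\frac12)/m\big)$. Then $\phi_j(0)=\phi_j(1)>0$, $\phi_j(m+1)=\phi_j(m)$, and

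$$\tfrac12\big(\phi_j(u-1)+\phi_j(u+1)\big)=\cos(\pi j/m)\,\phi_j(u).$$

So when $N=1$ the $\phi_j$ are eigenvectors of the symmetric matrix $K$ with $m$ distinct eigenvalues, and they form an orthogonal basis. For general $N$ the walk moves a uniformly chosen coordinate. The products $\prod_i\phi_{j_i}(x_i)$ are therefore an orthogonal eigenbasis, with eigenvalues $\frac1N\sum_i\cos(\pi j_i/m)$.

The function $g$ is orthogonal to the constant product. Every other product has its eigenvalue between $-\cos\frac\pi m$ and $1-\frac1N(1-\cos\frac\pi m)$. Since $1-\cos\frac\pi m=2\sin^2\frac{\pi}{2m}\ge 2/m^2$, these eigenvalues are at most $1-\eta$ in absolute value. □

Inequality (2) now carries the contraction over to PolicyWalk.

**Lemma 2.** *If $\sum_x w(x)g(x)=0$, then $\|Pg\|_w^2\le(1-\eta/B)\|g\|_w^2$.*

*Proof.* Let $c$ be the unweighted average of $g$, and put $f=g-c$ and $h=Pg-c$. Then

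$$
\begin{aligned}
\|g\|_w^2-\|Pg\|_w^2
&=\sum_{x,y}w(x)P(x,y)\big(g(y)-Pg(x)\big)^2\\
&\ge\sum_{x,y}K(x,y)\big(f(y)-h(x)\big)^2\\
&=\|f\|^2-\|Kf\|^2+\|h-Kf\|^2\\
&\ge\eta\|f\|^2 .
\end{aligned}
$$

The equalities follow by expanding the squares, using $\sum_xw(x)P(x,y)=w(y)$ and $\sum_xK(x,y)=1$. The inequalities are (2) and Lemma 1. Finally, $B\|f\|^2\ge\|g-c\|_w^2=\|g\|_w^2+c^2W\ge\|g\|_w^2$. □

**Theorem 1.** *Let $\tau=BNm^2$. From any starting distribution on $\Omega$,*

$$\|p_t-\mu\|_{TV}\le\max_x\Big|\frac{p_t(x)}{\mu(x)}-1\Big|\le Bm^Ne^{-t/\tau}, \tag{3}$$

*and from the uniform starting distribution,*

$$\|p_t-\mu\|_{TV}\le\sqrt B\,e^{-t/\tau}. \tag{4}$$

*In particular, let $R_{max}=O(1/N)$, $k=O(N)$ and $0<\epsilon\le\frac12$. Then PolicyWalk samples the posterior within error $\epsilon$ in $O(N^2\log1/\epsilon)$ steps. This holds from every start if $\delta=\Omega(1/N)$, and from the uniform start whenever $m=O(\sqrt N)$.*

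*Proof.* Let $g_t=p_t/\mu-1$. Then $\sum_xw(x)g_t(x)=0$, and the symmetry in (2) gives $g_{t+1}=Pg_t$. By Lemma 2,

$$\|g_t\|_w\le e^{-t/\tau}\|g_0\|_w,\qquad\text{where}\quad \|g_0\|_w^2=W^2\sum_x\frac{p_0(x)^2}{w(x)}-W\le W^2\sum_xp_0(x)^2 .$$

For any start, $\|g_0\|_w\le W\le Bm^N$. Since $\max|g_t|\le\|g_t\|_w$, this proves (3). For the uniform start, $\|g_0\|_w^2\le W^2/m^N\le BW$. Since $\sum_x\mu(x)|g_t(x)|\le\|g_t\|_w/\sqrt W$ by Cauchy–Schwarz, this proves (4).

If $R_{max}=O(1/N)$ and $k=O(N)$, then $B=O(1)$ by (1). When $\delta=\Omega(1/N)$ we also have $m=O(1)$, so (3) is at most $\epsilon$ after $O(N^2+N\log1/\epsilon)$ steps. For every $m$, (4) is at most $\epsilon$ after $O(Nm^2\log1/\epsilon)$ steps. □

Note that $F$, as in the original proof, treats the normalizers of the likelihood as constants. If we instead divide the $i$th factor by $\sum_a e^{\alpha Q^*(s_i,a,\boldsymbol R)}$, the product of these divisors also varies by a factor of at most $B$ over $C$. Theorem 1 then holds with $B^2$ in place of $B$.

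## 4 Examples

The original statement mentions neither $\delta$ nor $k$. We now show that it cannot hold with either one unrestricted. Both examples have $\alpha=1$, $\gamma=\frac12$ and $R_{max}=1/N$. Both use the uniform start, so by averaging their lower bounds also hold for the worst starting point.

### 4.1 The Step Size

The natural step size is of order $1/N$, the reciprocal of the Lipschitz bound in the original proof. From the uniform start, Theorem 1 also covers finer grids, up to $m=O(\sqrt N)$. The next result shows that this is the whole range in which a general $O(N^2\log 1/\epsilon)$ bound is true.

**Proposition 1.** *For all integers $N,\ell\ge1$ there is an instance with $k=N$ and $m=2\ell+1$ such that $\|p_t-\mu\|_{TV}\ge\frac1{24}$ for all $t\le N\ell^2/180$.*

*Proof.* Make every state absorbing, place all observations at one state $s$, and take $\delta=1/(N\ell)$. Then $F=e^{2Y}$, where $Y=NR(s)$ ranges over $[-1,1]$ in steps of $1/\ell$. Writing $E$ for the uniform average, $EY=0$ and $EY^2\ge\frac13$. The mean of $Y$ under $\mu$ is

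$$\frac{E[Y\sinh 2Y]}{E[\cosh 2Y]}\ge\frac{2EY^2}{\cosh2}\ge\frac16 .$$

We have $p_0/\mu\le e^4$. Since $p_{t+1}/\mu=P(p_t/\mu)$, this bound persists for all $t$. Thus $p_t(Y=-1)\le e^4/m\le e^4/(2\ell)$.

In one step the expected increase of $Y$ is $1/(2N\ell)$ if $Y=-1$. Otherwise it is at most $(1-e^{-2/\ell})/(2N\ell)\le1/(N\ell^2)$. The mean of $Y$ therefore grows by at most $(1+e^4/4)/(N\ell^2)\le15/(N\ell^2)$ per step, and is at most $\frac1{12}$ for the stated $t$. The means under $p_t$ and $\mu$ then differ by at least $\frac1{12}$, and $|Y|\le1$ gives the claim. □

### 4.2 The Amount of Evidence

**Proposition 2.** *For every $n\ge1$ there is an MDP with $N=2n+4$ states, and a finite sequence of observations, such that with $m=3$ we have $\|p_t-\mu\|_{TV}>\frac1{10}$ for all $t<3^{n-1}$.*

*Proof.* Take $\delta=R_{max}$. The states are $u$, $v$ and two disjoint sets $S_1,S_2$ of absorbing states, of sizes $n+2$ and $n$. Fix $z\in S_1$. There are two actions.

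- At $u$, both actions lead to $u$ or $v$ with equal probability.
- At $v$, the first action leads to $z$ with probability $1-\frac1{4n}$, and otherwise to a uniform state of $S_1\setminus\{z\}$. The second leads to a uniform state of $S_2$.

Let $r_1,r_2$ be the expected rewards of the state reached from $v$ under the two actions. For either action $a$, the Bellman equations give

$$q(\boldsymbol R):=Q^*(u,a,\boldsymbol R)=\tfrac13\big(4R(u)+R(v)+\max\{r_1,r_2\}\big).$$

The expert is observed at $u$ for $k$ steps, so $F=e^{kq}$. As $k\to\infty$, $\mu$ tends to the uniform distribution on the maximizers of $q$, and $P$ tends to the chain that accepts exactly those moves in $\Omega$ that do not lower $q$. We analyse this limit first.

Call a set of states *full* if all its rewards equal $\delta$. The maximizers of $q$ are the points where $\{u,v\}$ is full and at least one of $S_1,S_2$ is full. Of these, $3^{n+2}$ have $S_2$ full and $3^n-1$ do not. So $\mu(S_2\text{ not full})\le\frac1{10}$.

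With probability $\frac13$ the chain starts with $R(z)=\delta$. Whenever $R(z)=\delta$ and $S_2$ is not full,

$$r_1\ge\big(1-\tfrac1{2n}\big)\delta>\big(1-\tfrac1n\big)\delta\ge r_2 .$$

At such a point, lowering $R(z)$ is rejected and every move in $\Omega$ of a coordinate in $S_2$ is accepted. Until $S_2$ first becomes full, its coordinates therefore follow the plain walk, under which they are uniformly distributed at every time. A union bound gives

$$p_t(S_2\text{ not full})\ge\tfrac13\big(1-(t+1)3^{-n}\big)\ge\tfrac29\qquad\text{for } t<3^{n-1}.$$

The limiting distance is at least $\frac29-\frac1{10}>\frac1{10}$. Only finitely many $t$ are involved, so the strict inequality also holds for all large finite $k$. □

## 5 Related Work

The model, the sampler and the $O(N^2\log1/\epsilon)$ bound are due to [Ramachandran and Amir, 2007], whose proof is the only earlier one we know. The theory they rely on, from [Applegate and Kannan, 1991] and later sharpened by [Frieze and Kannan, 1999], handles densities that are far from uniform. By (1), that generality is not needed here.

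The principle that a bounded change of density costs a bounded factor is due to [Holley and Stroock, 1987]. For Metropolis chains it appears in [Madras and Piccioni, 1999, Proposition 2.3] and [Kim and Rao, 2026, Theorem 1]. Those results compare the gaps at the upper end of the spectrum. Deducing convergence from them takes a separate treatment of negative eigenvalues, such as making the chain lazy or assuming a positive semidefinite proposal. PolicyWalk is not lazy, and $K$ has negative eigenvalues.

Lemma 2 avoids that extra step by comparing the variance lost in one move. This device is not ours: it is the variance case of the comparison of data processing constants in [Raginsky, 2016, Theorem 3.11 of the arXiv version], which we have proved directly in the form required. The eigenvectors in Lemma 1 and the passage from squared error to total variation are textbook material [Levin and Peres, 2017, Chapter 12]. The bottleneck in Proposition 2, two faces of a cube that barely meet, is familiar from walks on monotone sets [Ding and Mossel, 2014]. Our contribution is the reduction of the PolicyWalk theorem to these elementary facts, the resulting bounds, and the two IRL examples.

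## 6 Conclusions and Future Work

Rapid mixing of PolicyWalk follows from a single property of the posterior: when $kR_{max}=O(1)$, it is within a constant factor of uniform. The guarantee therefore concerns situations in which the evidence changes the prior only moderately. Two questions lie beyond it:

1. The trajectory in Proposition 2 is possible but very unlikely. Under what conditions does PolicyWalk mix rapidly for long trajectories that are typical of the expert?
2. What can be proved for strongly correlated priors, which are not within a constant factor of any product distribution?
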